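# Asymmetry in dependence is a valid causal criterion exactly for log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directed dependence measures assign different values to the two directions of an association, and it is tempting to read the larger value as pointing from cause to effect. We determine when this is justified. For the rearranged versions of Kendall's τ and Spearman's ρ, we prove that the effect depends on the cause at least as strongly as the reverse whenever the conditional distributions of the effect are ordered by likelihood ratio. The inequality is strict whenever the direction is identifiable in this class. This covers additive and post-nonlinear models with log-concave noise of any size. Conversely, if a bounded noise density is not log-concave, then every measure in a large family, including *qad* and Chatterjee's coefficient, points the wrong way in some model. We also obtain a threshold above which the asymmetry of *qad* can be trusted, and we recover causal graphs from the copula.

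## Introduction

A directed dependence measure reports how strongly $Y$ depends on $X$, and its value usually changes when the variables are exchanged. Junker, Griessenberger and Trutschnig (1) made this difference an object of study. Their method *qad* estimates the measure $\zeta_1$ of (2) in both directions. They used the difference to single out influential species in a dependence network, and found that its sign matched the known causal direction in 63.5% of 74 benchmark pairs. They did not determine when the sign can be trusted. The same question arises for Chatterjee's coefficient $\xi$ (3, 4) and for its relatives (5, 6).

The closest guarantees known to us concern nearly deterministic relations. Blöbaum et al. (7) compare regression errors in the limit of vanishing noise, under a postulate linking the mechanism to the distribution of the cause. Daniušis (8) shows that a rank-based criterion orients non-injective mechanisms once the noise is small enough. Identifiability at every noise level is known for additive, post-nonlinear and conditionally parametric models (9-11), but the corresponding methods fit a model in each direction.

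We show that the sign of a suitable asymmetry suffices, for every distribution of the cause and every noise level, and we identify the noise laws for which this is possible.

*Rearranged measures and ordered mechanisms*

Strothmann, Dette and Siburg (5) turn a copula $A$ into a stochastically increasing copula $A^\uparrow$ by sorting its conditional distribution functions. They then set $R_\tau(X,Y)=\tau(A^\uparrow)$ and $R_\rho(X,Y)=\rho(A^\uparrow)$. Like $\zeta_1$, these measures are scale-invariant, equal 0 exactly under independence, and equal 1 exactly when $Y$ is a function of $X$. We write $R$ for either of them.

We call $(X,Y)$ *ordered* if any two conditional distributions of $Y$ given $X$ have a monotone likelihood ratio. No monotonicity or smoothness in $x$ is required. The main example is

$$Y=g(f(X)+\varepsilon), \tag{M}$$

where $f$ is measurable, $g$ is strictly monotone, and $\varepsilon$ is independent of $X$ with a log-concave density. This includes normal, uniform and Laplace noise, as well as proportional odds and proportional hazards models. Exponential families with conditional density proportional to $b(y)e^{f(x)y}$ are ordered too. The property survives selection of observations with probability $\alpha(x)\beta(y)$.

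## Results and Discussion

*Direction of the asymmetry.* Every ordered pair satisfies

$$R(X,Y)\ge R(Y,X),$$

with equality if and only if $(Y,X)$ is ordered as well (Theorem 4.2). So the asymmetry vanishes only when both directions fit the assumption. In model (M) with a positive noise density, this happens exactly when $f$ is monotone. For the noisy parabola used as the leading example in (1), $R(X,Y)=2R(Y,X)$ at every noise level (Example 8.1).

*Necessity of log-concavity.* Suppose that the noise density is bounded and not log-concave. Then both measures point the wrong way in some additive model. So does every measure obtained by integrating a power of a norm of the centred conditional distribution functions (Definition 5.2 and Theorem 5.3). This family contains $\zeta_1$, $\xi$ and the $L^p$ measures of (6). For $R$ we also find the exact worst ratio $R(Y,X)/R(X,Y)$ for an arbitrary family of mechanisms (Theorem 5.1). Under Cauchy noise it is only $4/\pi$.

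*Consequences for* qad. The asymmetry of $\zeta_1$ can have the wrong sign under every noise density, by an amount arbitrarily close to $1/10$ (Example 8.3). All 74 benchmark asymmetries in (1) are smaller than that. Large asymmetries are reliable, however, because every ordered pair satisfies

$$1-\zeta_1(Y,X)\ge\big(1-\zeta_1(X,Y)\big)^2$$

(Theorem 6.2). In particular, an asymmetry above $1/4$ never points the wrong way. Taken as population values, the figures 0.96 and 0.48 for the parabola in (1) exclude an ordered mechanism in the reverse direction. The figures 0.53 and 0.33 for birth and death rates narrowly fail to do so.

*Dependence networks.* Consider the network with edge weights $R_\tau(X_i,X_j)$, the analogue of the microbiome network in (1). If the causal graph is a directed tree with ordered mechanisms, then the heaviest directed spanning trees are the true tree and its observationally equivalent re-rootings (Theorem 7.1). Conditional asymmetries identify any acyclic graph whose edges are all non-monotone (Theorem 7.2). Checkerboard estimators recover the direction, such a tree, and a causal order with probability one (Theorem 7.3).

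These results assume that there are no hidden common causes. They do not orient monotone relations, which requires a narrower model such as that of (10). We also give no finite-sample $p$-values.

---

# Supporting information 1

## 1 Mathematical description

The proofs compare two distances between conditional distributions. Averaging the first gives the directed measure $R_\tau$. Averaging the second, which is never smaller, gives a quantity $T$ that is symmetric in $X$ and $Y$. The two distances agree exactly under a monotone likelihood ratio.

The quantity $T$ is the absolute Kendall's tau of grade data analysis. Kowalczyk (12) expressed $\tau$ and $\rho$ through pairs of conditional distributions, and it is known from that literature that $\tau=T$ characterizes total positivity. Pairs of conditional distributions are also the main tool in (6, 13). We prove the representations that we need.

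Section 2 fixes notation and Section 3 treats the two distances. Section 4 proves the main inequality, and Section 5 proves its converses. Sections 6 and 7 deal with $\zeta_1$ and with networks. Section 8 gives examples.

## 2 Notation and preliminaries

Throughout, $X$ and $Y$ have continuous distribution functions, and their copula $A$ has a density $k$. Such a density exists whenever the conditional distributions of $Y$ given $X$ have Lebesgue densities. The copula of $(Y,X)$ is $A^t$. The conditional distributions of $A$ are $P_x=k(x,y)\,dy$, with distribution functions $F_x$. Those of $A^t$ are $Q_y=k(x,y)\,dx$, with distribution functions $G_y$. We write $U_1,U_2,U_3$ for independent uniform variables on $[0,1]$.

Following (2), set $\Phi_{A,A'}(y)=\int_0^1|F_x(y)-F'_x(y)|\,dx$, where $F'_x$ belongs to a second copula $A'$. The metrics $D_1=\int_0^1\Phi_{A,A'}$ and $D_\infty=\sup\Phi_{A,A'}$ generate the same topology. With $\Pi$ the product copula, $\zeta_1(A)=3D_1(A,\Pi)$.

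Let $s\mapsto F^*_s(y)$ be the decreasing rearrangement of $x\mapsto F_x(y)$, and put $A^\uparrow(x,y)=\int_0^xF_s^*(y)\,ds$. This is a copula (5). Rearrangement is an $L^1$-contraction, so $\sup|A^\uparrow-A'^\uparrow|\le D_\infty(A,A')$. Since $\tau$ and $\rho$ are continuous under uniform convergence, $R_\tau$ and $R_\rho$ are $D_1$-continuous.

Let $P,Q$ have continuous distribution functions $F_P,F_Q$ and densities $p,q$ with respect to a non-atomic measure $\nu$. Define

$$\Delta_{P,Q}(s,t)=p(s)q(t)-p(t)q(s),$$

$$\delta(P,Q)=\int|F_P-F_Q|\,d(P+Q),\qquad \gamma(P,Q)=\iint_{s<t}|\Delta_{P,Q}|\,d\nu\,d\nu .$$

We call $P,Q$ *comparable* if $\Delta_{P,Q}\ge0$ almost everywhere on $\{s<t\}$, or $\Delta_{P,Q}\le0$ almost everywhere there. Shifts of a log-concave density are comparable (14).

These notions do not depend on $\nu$ and are invariant under strictly monotone transformations. They can therefore be evaluated on the original scale or on the copula scale. Since $\int|F_P-F_Q|\,d(P-Q)=0$, we have

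$$\delta(P,Q)=2\int|F_P-F_Q|\,dQ,\qquad\text{which equals }2\int F_P\,dQ-1\text{ if }F_P\ge F_Q. \tag{S1}$$

Finally, set

$$\Delta(x,x';y,y')=k(x,y)k(x',y')-k(x,y')k(x',y),\qquad T(A)=\tfrac12\int_{[0,1]^4}|\Delta| .$$

By Fubini's theorem,

$$\mathbf E\,\gamma(P_{U_1},P_{U_2})=T(A)=\mathbf E\,\gamma(Q_{U_1},Q_{U_2}). \tag{S2}$$

**Definition 2.1.** The pair $(X,Y)$, or its copula, is *ordered* if $P_x$ and $P_{x'}$ are comparable for almost all $(x,x')$. It is *monotone* if $\Delta\ge0$ almost everywhere on $\{x<x',\,y<y'\}$, or $\Delta\le0$ almost everywhere there.

A monotone pair is ordered in both directions. If $(X,Y)$ has a Lebesgue density, that density may replace $k$ in Definition 2.1 and in $T$. Both properties depend only on the sign of $\Delta$, so they are unaffected by multiplying the density by a positive factor $\alpha(x)\beta(y)$.

## 3 Pairs of conditional distributions

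**Lemma 3.1.** *Put $e(u)=\iint_{s\le u<t}|\Delta_{P,Q}|\,d\nu\,d\nu$.*

(a) *We have $|F_P-F_Q|\le e$, with equality everywhere if and only if $P,Q$ are comparable.*

(b) *We have $\delta(P,Q)\le\gamma(P,Q)$, with equality if and only if $P,Q$ are comparable.*

*Proof.* Take $\nu=(P+Q)/2$ and write $p=1+r$, $q=1-r$. Then $\Delta_{P,Q}(s,t)=2(r(s)-r(t))$.

(a) Let $e^+(u)$ and $e^-(u)$ be the integrals of the positive and negative parts of $\Delta_{P,Q}$ over $\{s\le u<t\}$. These functions are continuous, their sum is $e$, and

$$e^+-e^-=F_P(1-F_Q)-(1-F_P)F_Q=F_P-F_Q .$$

This gives the inequality, and it gives equality for comparable distributions.

Conversely, suppose that equality holds everywhere, so that $e^+e^-=0$. Let $J$ be the open interval $\{0<F_P+F_Q<2\}$. Both $e^+$ and $e^-$ vanish outside $J$. If $e(u)=0$ for some $u\in J$, then $r$ is $\nu$-almost everywhere constant and $P=Q$. Otherwise the disjoint open sets $\{e^+>0\}$ and $\{e^->0\}$ cover $J$, so one of them is empty. In either case $P,Q$ are comparable.

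(b) The triangle inequality gives

$$2|r(s)-r(t)|\le|r(s)-r(t)|+|r(s)-r(u)|+|r(u)-r(t)|,$$

and the right-hand side is symmetric in $s,u,t$. Hence

$$\delta(P,Q)\le2\int e\,d\nu=4\iiint_{s<u<t}|r(s)-r(t)|\,d\nu^3\le\iint|r(s)-r(t)|\,d\nu^2=\gamma(P,Q).$$

If $\delta=\gamma$, then $|F_P-F_Q|=e$ holds $\nu$-almost everywhere. Both sides are continuous and are constant on the gaps of the support of $\nu$. So they agree everywhere, and (a) applies.

Conversely, suppose that $\Delta_{P,Q}\ge0$ on $\{s<t\}$. Then $F_P\ge F_Q$, and $\gamma=2\int F_P\,dQ-1=\delta$ by (S1). ∎

We next express the two rearranged measures through $\delta$.

**Lemma 3.2.** *The following relations hold:*

$$R_\tau(A)=\mathbf E\,\delta(P_{U_1},P_{U_2}), \tag{S3}$$

$$R_\rho(A)=3\int_0^1\mathbf E|F_{U_1}(y)-F_{U_2}(y)|\,dy\ \ge\ \mathbf E\max_{i,j\le3}\delta(P_{U_i},P_{U_j}). \tag{S4}$$

*Proof.* Let $F_1,\dots,F_N$ be absolutely continuous distribution functions, and sort them pointwise into $F_{(1)}\ge\dots\ge F_{(N)}$. The sorted functions are again absolutely continuous distribution functions. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So for almost every $y$, sorting merely permutes the $N$ pairs consisting of a value and its derivative at $y$.

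Suppose first that $A$ is a checkerboard copula whose $N$ strips have conditional distribution functions $F_i$. The strips of $A^\uparrow$ then carry the $F_{(i)}$. Kendall's $\tau$ is the expected concordance sign of two independent points. Two points in the same strip contribute 0, and points in strips $i<j$ contribute $2\int F_{(i)}\,dF_{(j)}-1$. By (S1) and the preceding paragraph,

$$\tau(A^\uparrow)=N^{-2}\sum_{i,j}\delta(F_{(i)},F_{(j)})=N^{-2}\sum_{i,j}\delta(F_i,F_j).$$

For general $A$, the checkerboard densities converge to $k$ in $L^1$. The left side of (S3) then converges by $D_1$-continuity. The right side converges because (S1) gives $|\delta(P,Q)-\delta(\tilde P,Q)|\le2\|p-\tilde p\|_1$ and $\delta$ is symmetric. This proves (S3).

The equality in (S4) follows from $\rho(A^\uparrow)=12\iint A^\uparrow-3$ and

$$\int_0^1A^\uparrow(x,y)\,dx-\frac y2=\int_0^1\Big(\frac12-s\Big)F_s^*(y)\,ds=\frac14\,\mathbf E|F_{U_1}(y)-F_{U_2}(y)| .$$

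Now write $F_i=F_{U_i}$. Since $\mathbf EF_3(y)=y$, we have $R_\rho(A)=\mathbf E\,\Sigma$, where

$$\Sigma=\int|F_1-F_2|\,dF_3+\int|F_1-F_3|\,dF_2+\int|F_2-F_3|\,dF_1 .$$

Sorting leaves $\Sigma$ unchanged. Using $\int F\,dG+\int G\,dF=1$ on the sorted functions gives $\Sigma=2\int F_{(1)}\,dF_{(3)}-1$. The same identity shows that $\int F\,dG$ is increasing in $F$ and decreasing in $G$. Therefore

$$\delta(F_i,F_j)=2\int(F_i\vee F_j)\,d(F_i\wedge F_j)-1\le\Sigma .\qquad∎$$

The equality in (S4) identifies $R_\rho$ with the $L^1$ member of the family in (6). We will also need continuity in total variation.

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. For two pairs with Lebesgue densities $p$ and $\tilde p$, the values of each of $\zeta_1,R_\rho,R_\tau$ differ by at most $C\|p-\tilde p\|_1$.*

*Proof.* Let $(X_i,Y_i)$ be independent with density $p$, and let $F(y|x)$ be the conditional distribution function. The three measures equal

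$$3\mathbf E|F(Y_3|X_1)-F_Y(Y_3)|,\quad 3\mathbf E|F(Y_3|X_1)-F(Y_3|X_2)|,\quad 2\mathbf E|F(Y_1|X_1)-F(Y_1|X_2)|.$$

The triangle inequality gives

$$\int p_X(x)\,\|p(\cdot|x)-\tilde p(\cdot|x)\|_1\,dx\le2\|p-\tilde p\|_1. \tag{S5}$$

So replacing the distribution functions by those of $\tilde p$ changes each expectation by $O(\|p-\tilde p\|_1)$. The integrands are bounded, so the same is true when we then replace the law of the $(X_i,Y_i)$. ∎

## 4 The direction of the asymmetry

The next lemma bounds the dependence of $X$ on $Y$ in terms of the conditional distributions of $Y$ given $X$.

**Lemma 4.1.** *Let $U_{\min}$ and $U_{\max}$ be the smallest and largest of $U_1,U_2,U_3$. Then*

$$R_\tau(A^t)\le\mathbf E\,\gamma(P_{U_1},P_{U_2}),\qquad R_\rho(A^t)\le\mathbf E\,\gamma(P_{U_{\min}},P_{U_{\max}}).$$

*In each case equality holds if and only if $A^t$ is ordered.*

*Proof.* For $R_\tau$, apply (S3) to $A^t$, then Lemma 3.1(b), then (S2). For $R_\rho$, formula (S4) and Lemma 3.1(a) give

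$$\begin{aligned}R_\rho(A^t)&=3\iiint|G_y(u)-G_{y'}(u)|\,du\,dy\,dy'\\&\le3\iiint_{x<u<x'}\Big(\iint|\Delta(x,x';y,y')|\,dy\,dy'\Big)dx\,du\,dx'\\&=6\iiint_{x<u<x'}\gamma(P_x,P_{x'})\,dx\,du\,dx' .\end{aligned}$$

The last expression is the stated expectation. Both sides of Lemma 3.1(a) are continuous in $u$. So equality holds precisely when almost all pairs $Q_y,Q_{y'}$ are comparable. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $(X,Y)$ be ordered and let $R\in\{R_\tau,R_\rho\}$. Then*

$$R(X,Y)\ge R(Y,X),$$

*with equality if and only if $(Y,X)$ is ordered. If $k>0$ almost everywhere, equality holds if and only if $(X,Y)$ is monotone.*

*Proof.* By Lemma 3.1(b), $\gamma(P_x,P_{x'})=\delta(P_x,P_{x'})$ almost everywhere. Lemmas 4.1 and 3.2 therefore give

$$R_\tau(A^t)\le\mathbf E\,\delta(P_{U_1},P_{U_2})=R_\tau(A),$$

$$R_\rho(A^t)\le\mathbf E\,\delta(P_{U_{\min}},P_{U_{\max}})\le\mathbf E\max_{i,j}\delta(P_{U_i},P_{U_j})\le R_\rho(A). \tag{S6}$$

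If $R(A^t)=R(A)$, then equality holds in Lemma 4.1, so $A^t$ is ordered. If $A^t$ is ordered, then the inequality holds in both directions and so is an equality.

It remains to show that $A$ is monotone if $k>0$ and both $A$ and $A^t$ are ordered. Suppose not. Then the tuples with $x_1<x_2$, $x_3<x_4$, $y_1<y_2$, $y_3<y_4$ and

$$\Delta(x_1,x_2;y_1,y_2)>0>\Delta(x_3,x_4;y_3,y_4)$$

form a set of positive measure. For almost every such tuple, the matrix $(k(x_i,y_j))$ is positive, the ratio of any two rows is monotone in $y$, and the ratio of any two columns is monotone in $x$.

Let $\underline y$ and $\overline y$ be the smallest and largest $y_j$. Monotonicity of the row ratios gives

$$\Delta(x_1,x_2;\underline y,\overline y)>0>\Delta(x_3,x_4;\underline y,\overline y).$$

So the column ratio $k(\cdot,\overline y)/k(\cdot,\underline y)$ strictly increases from $x_1$ to $x_2$ and strictly decreases from $x_3$ to $x_4$. This is a contradiction. ∎

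**Corollary 4.3.** *In model* (M) *with a log-concave noise density $h$, we have $R(X,Y)\ge R(Y,X)$. Suppose in addition that $h>0$, or that $f$ is continuous and the support of $X$ is an interval. Then equality holds if and only if $f$ is almost surely monotone.*

*Proof.* By invariance we may take $g$ to be the identity. The pair is ordered, and it is monotone exactly when $f$ is almost surely monotone. Theorem 4.2 now gives everything except strictness for a continuous, non-monotone $f$.

Such an $f$ has support points $x_1<x_2<x_3$ with $f(x_1)=f(x_3)\ne f(x_2)$. The value of $\delta$ for two shifts of $h$ is continuous in the shifts, and vanishes only when they coincide. So on a neighbourhood of $(x_1,x_2,x_3)$ the outer pair does not maximize $\delta$, and the middle inequality in (S6) is strict. By Theorem 4.2, $(Y,X)$ is not ordered, and hence the asymmetry of $R_\tau$ is positive too. ∎

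## 5 The necessity of log-concavity

Let $\mathscr P$ be a family of at least two absolutely continuous distributions. Call $(X,Y)$ a *$\mathscr P$-pair* if the conditional distributions of $Y$ given $X$ belong to $\mathscr P$.

**Theorem 5.1.** *For $R\in\{R_\tau,R_\rho\}$, the supremum of $R(Y,X)/R(X,Y)$ over all dependent $\mathscr P$-pairs equals*

$$c(\mathscr P)=\sup\Big\{\frac{\gamma(P,Q)}{\delta(P,Q)}:\ P,Q\in\mathscr P,\ P\ne Q\Big\}.$$

*In particular, the asymmetry is nonnegative for all $\mathscr P$-pairs if and only if any two members of $\mathscr P$ are comparable.*

*Proof.* For the upper bound, repeat the first step of the proof of Theorem 4.2 with $\gamma\le c(\mathscr P)\delta$ in place of $\gamma=\delta$.

For the lower bound, let $X$ be uniform on $[0,1]$. Let $Y$ have law $P$ if $X\le\frac12$ and law $Q$ otherwise. By (S3) and (S4), $R_\tau(X,Y)=\frac12\delta(P,Q)$ and $R_\rho(X,Y)=\frac34\delta(P,Q)$.

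Every conditional density of $X$ given $Y$ is constant on each half of $[0,1]$, so $(Y,X)$ is ordered. Equality therefore holds in Lemma 4.1, which gives $R_\tau(Y,X)=\frac12\gamma(P,Q)$ and $R_\rho(Y,X)=\frac34\gamma(P,Q)$. The last assertion follows from Lemma 3.1(b). ∎

One might hope that a different measure could be adapted to a given noise law that is not log-concave. We rule this out for the following family.

**Definition 5.2.** Let $\|\cdot\|$ be a norm on the bounded centred random variables on $[0,1]$. Assume that it depends only on the distribution, is continuous under bounded almost sure convergence, and does not increase under conditional expectation. For $\theta>0$ and a positive continuous weight $w$ on $[0,1]$, we call

$$\eta(X,Y)=\int_0^1\big\|F_{U_1}(y)-y\big\|^\theta\,w(y)\,dy$$

a *measure of norm type*.

The $L^1$-norm with $\theta=1$ and $w=3$ gives $\zeta_1$. The $L^2$-norm with $\theta=2$ and $w=6$ gives $\xi$. With $W'$ an independent copy of $W$, the norms $(\mathbf E|W-W'|^\theta)^{1/\theta}$, $\theta\ge1$, give the $L^p$ measures of (6), including $R_\rho$.

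Call a measure $\eta$ *valid for $h$* if $\eta(X,Y)\ge\eta(Y,X)$ whenever $Y=f(X)+\varepsilon$, with $\varepsilon$ independent of $X$ and having density $h$.

**Theorem 5.3.** *For a bounded probability density $h$, the following are equivalent:*

1. *$h$ has a log-concave version.*
2. *$R_\tau$ is valid for $h$.*
3. *$R_\rho$ is valid for $h$.*
4. *Some measure of norm type is valid for $h$.*

*Proof.* Corollary 4.3 gives 1⇒2, Theorem 5.1 gives 2⇒3, and 3⇒4 is immediate. Suppose now that $\eta$ is of norm type and valid for $h$.

The distribution function $H$ of $h$ is Lipschitz. At each point $y$ where $H$ is differentiable and $0<H(y)<1$, set $\beta(H(y))=H'(y)$. This is consistent, because $H'$ vanishes at any two such points with the same value of $H$. So $\beta$ is a bounded function on a set $V\subseteq(0,1)$ of full measure. We will show that $\beta$ is the restriction of a concave function.

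For a finite set $S=\{v_1<\dots<v_n\}\subset V$, put $v_0=0$ and $v_{n+1}=1$. Interpolate $\beta$ linearly on $S$, with value 0 at both endpoints. Let $b_S$ be the slope of this interpolant. It is a centred step function, with value $b_j$, say, on $(v_{j-1},v_j]$. Let $b_S^*$ be its decreasing rearrangement, and put

$$B_S(u)=\int_0^ub_S^*=\max\Big\{\int_0^1 b_S\psi:\ 0\le\psi\le1,\ \int_0^1\psi=u\Big\}. \tag{S7}$$

We test validity on the models $Y_t=\varepsilon-t\,b_S^*(X)$, with $X$ uniform on $[0,1]$ and $t\downarrow0$.

*Step 1: the causal direction.* Let $H_t$ and $h_t$ be the distribution function and density of $Y_t$. Then

$$t^{-\theta}\eta(X,Y_t)=\int\Big\|\frac{H(y+tb_S^*(X))-H_t(y)}{t}\Big\|^\theta w(H_t(y))\,h_t(y)\,dy .$$

The variables inside the norm are uniformly bounded, and they converge to $H'(y)b_S^*(X)$ for almost every $y$. Also $h_t\to h$ in $L^1$. Hence

$$\lim_{t\downarrow0}t^{-\theta}\eta(X,Y_t)=\|b_S\|^\theta\int_0^1\beta^\theta w .$$

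*Step 2: the reverse direction.* Choose points of differentiability $y_j$ with $H(y_j)=v_j$. They cut the line into intervals $I_1,\dots,I_{n+1}$. Uniformly in $x$,

$$\mathbf P(Y_t\in I_j\mid X=x)=(v_j-v_{j-1})\big(1+t\,b_j\,b_S^*(x)\big)+o(t).$$

It follows that $\mathbf P(Y_t\in I_j)\to v_j-v_{j-1}$ and

$$\mathbf P(X\le u\mid Y_t\in I_j)-u=t\,b_jB_S(u)+o(t).$$

Conditioning on the interval containing $Y_t$, instead of on $Y_t$ itself, cannot increase the norm. By continuity of the norm and Fatou's lemma,

$$\liminf_{t\downarrow0}t^{-\theta}\eta(Y_t,X)\ge\|b_S\|^\theta\int_0^1B_S^\theta w .$$

Validity now gives

$$\int_0^1B_S^\theta w\le\int_0^1\beta^\theta w. \tag{S8}$$

This also holds, trivially, when $b_S=0$.

*Step 3: concavity.* Each $B_S$ is continuous, concave and nonnegative, and $B_S\ge\beta$ on $S$. If $S\subset S'$, then $b_S$ is a conditional expectation of $b_{S'}$, so $B_S\le B_{S'}$ by (S7).

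Thus $B=\sup_SB_S$ is the supremum of a directed family of continuous functions, and hence the limit of an increasing sequence of them. It is concave and satisfies $B\ge\beta$ on $V$. Monotone convergence in (S8) gives $B=\beta$ almost everywhere. In particular, $B$ is finite, continuous and positive on $(0,1)$.

In fact $B=\beta$ at every $v\in V$. Take $v'<v<v''$ in $V$ such that $B=\beta$ at $v'$ and $v''$. Apply (S7) with $S=\{v',v,v''\}$ and $\psi$ the indicator of $[0,v']\cup[v,v'']$. This gives

$$B(v')+B(v'')-\beta(v)\le B(v'+v''-v).$$

Letting $v',v''\to v$ yields $\beta(v)\ge B(v)$.

Consequently $H'=B\circ H$ almost everywhere on the interval $\{0<H<1\}$. There $H$ is therefore $C^1$, and $\log H'$ is locally Lipschitz with derivative $B'\circ H$ almost everywhere. This derivative is non-increasing, so $h$ has a log-concave version. ∎

## 6 The asymmetry of qad

**Lemma 6.1.** *We have $\zeta_1(A)\le R_\rho(A)\le2\zeta_1(A)-\zeta_1(A)^2$.*

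*Proof.* The first inequality follows from (S4) and Jensen's inequality. For the second, fix $y\in(0,1)$. The variable $W=F_{U_1}(y)$ takes values in $[0,1]$ and has mean $y$. Let $L$ be its distribution function and write $\Phi=\Phi_{A,\Pi}(y)$. Then $\int_0^yL=\int_y^1(1-L)=\Phi/2$. By the Cauchy–Schwarz inequality,

$$\mathbf E|W-W'|=2\int_0^1L(1-L)=2\Phi-2\int_0^yL^2-2\int_y^1(1-L)^2\le2\Phi-\frac{\Phi^2}{2y(1-y)} .$$

Since $\int_0^12y(1-y)\,dy=\frac13$, a second application gives $\int_0^1\frac{\Phi^2}{2y(1-y)}\,dy\ge3\big(\int_0^1\Phi\,dy\big)^2$. Integrating over $y$ and multiplying by 3 completes the proof. ∎

**Theorem 6.2.** *If $(X,Y)$ is ordered, then*

$$1-\zeta_1(Y,X)\ge\big(1-\zeta_1(X,Y)\big)^2\qquad\text{and}\qquad\zeta_1(X,Y)-\zeta_1(Y,X)\ge-\tfrac14 .$$

*Proof.* Put $z=\zeta_1(X,Y)$. Lemma 6.1 and Theorem 4.2 give

$$\zeta_1(Y,X)\le R_\rho(Y,X)\le R_\rho(X,Y)\le2z-z^2\le z+\tfrac14.\qquad∎$$

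## 7 Networks and estimation

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,d\}$. Suppose that $(X_1,\dots,X_d)$ has density $\prod_jp_j(x_j\mid x_{\mathrm{pa}(j)})$, where $\mathrm{pa}(j)$ denotes the parents of $j$. We assume that this density is positive on a product of open intervals and zero elsewhere. We also assume that, for each $j$, any two of the conditional densities $p_j(\cdot\mid x_{\mathrm{pa}(j)})$ are comparable.

An edge $i\to j$ is *folded* if, for a set of values of the other parents of positive measure, $p_j$ as a function of $(x_i,x_j)$ is not monotone in the sense of Definition 2.1.

In a *directed tree*, every node except the root has exactly one parent. The next result uses the spanning tree idea of Chow and Liu (15). That idea has been applied to additive noise models in (16), and to skeleton recovery with $\xi$ in (17).

**Theorem 7.1.** *Let $\mathcal G$ be a directed tree whose adjacent variables are dependent. Give each directed spanning tree the weight $\sum_{i\to j}R_\tau(X_i,X_j)$. The trees of maximal weight are exactly those obtained by re-rooting $\mathcal G$ at a node reached from the root without crossing a folded edge. Each of them represents the distribution with ordered mechanisms. In particular, $\mathcal G$ is the unique maximizer if the edges leaving its root are folded.*

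*Proof.* Write $T_{ij}=T_{ji}$ for the value of $T$ at $(X_i,X_j)$, and $\Delta_{ij}$ for the function $\Delta$ formed from their joint density. If $X_i,X_j,X_l$ form a Markov chain, then

$$\Delta_{il}(x,x';z,z')=\iint\Delta_{ij}(x,x';y,y')\,p(z|y)\,p(z'|y')\,dy\,dy' .$$

Hence $T_{il}\le T_{ij}$. The inequality is strict when $T_{ij}>0$, because the transition density is positive and $\Delta_{ij}$ is antisymmetric in $(y,y')$.

On every edge we have $T_{ij}\ge R_\tau(X_i,X_j)>0$. So a non-adjacent pair has a strictly smaller value of $T$ than every edge on the path joining it. The undirected skeleton of $\mathcal G$ is therefore the unique spanning tree maximizing $\sum T_{ij}$.

By Lemma 4.1 and (S2), $R_\tau(X_i,X_j)\le T_{ij}$, with equality exactly for ordered pairs. So $\mathcal G$ has maximal weight. Another directed tree has the same weight exactly when it has the same skeleton and all its edges are ordered pairs. Re-rooting preserves the factorization of the density and reverses the edges between the two roots. By Theorem 4.2, a reversed edge is ordered exactly when it is not folded. ∎

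For general graphs we remove sinks one at a time, as in (18). For distinct $i,j$ in a set of nodes $N$, let $a_N(i,j)$ be the asymmetry $R(X_i,X_j)-R(X_j,X_i)$, computed conditionally on $X_{N\setminus\{i,j\}}$ and then averaged.

**Theorem 7.2.** *Suppose that all edges of $\mathcal G$ are folded. Let $N$ have at least two nodes and contain the parents of each of its nodes. Then:*

(a) *A node $j$ is a sink of $N$ if and only if $\max_{i\ne j}a_N(j,i)\le0$.*

(b) *The parents of a sink $j$ are the nodes $i$ with $a_N(i,j)>0$.*

*Consequently, the copula determines $\mathcal G$.*

*Proof.* The density of $X_N$ is $\prod_{l\in N}p_l$. Suppose that $j$ is not a parent of $i$, and that $i,j$ have no common child in $N$. Then no factor other than $p_j$ involves both $x_i$ and $x_j$. Given the remaining variables, $(X_i,X_j)$ therefore has a density of the form

$$\alpha(x_i)\,\beta(x_j)\,p_j(x_j\mid x_{\mathrm{pa}(j)}),$$

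with $\alpha,\beta$ positive. This conditional pair is ordered.

If $i\notin\mathrm{pa}(j)$, the conditional pair is independent and $a_N(i,j)=0$. If $i\in\mathrm{pa}(j)$, it is non-monotone with positive probability, so $a_N(i,j)>0$ by Theorem 4.2.

When $j$ is a sink, this applies to every $i\ne j$. Since $a_N(j,i)=-a_N(i,j)$, we obtain (b) and one half of (a). When $i$ is not a sink, let $j$ be its last child in $N$ in some topological order. Then $i,j$ have no common child in $N$, so $a_N(i,j)>0$. This proves the other half of (a).

Removing a sink preserves the hypothesis on $N$, so iteration recovers the graph. ∎

We conclude with estimation from $n$ independent observations.

**Theorem 7.3.** *Use empirical checkerboard copulas of resolution $\lfloor n^s\rfloor$. With probability one, the following statements hold for all large $n$.*

(a) *Let $0<s<\frac12$. If $(X,Y)$ is ordered and $(Y,X)$ is not, the estimated asymmetry of $R$ is positive. In Theorem 7.1, every tree of maximal estimated weight has maximal true weight.*

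(b) *Let $0<s<\frac1{2d}$. In Theorem 7.2, repeatedly removing a node $j$ that minimizes the estimate of $\max_{i\ne j}a_N(j,i)$ lists the nodes in a reversed causal order.*

*Proof.* (a) Theorem 4.9 of (1) states that, for $0<s<\frac12$, the empirical checkerboard converges almost surely in $D_1$ to the true copula. Apply it to each pair in both directions. Then use the $D_1$-continuity of $R$ together with Theorems 4.2 and 7.1.

(b) Almost surely, the empirical copula has uniform error $O(\sqrt{\log\log n/n})$ (19). By inclusion–exclusion, the empirical and true checkerboard densities are at $L^1$-distance $O(n^{sd}\sqrt{\log\log n/n})$, which tends to zero. The true checkerboard densities converge in $L^1$ to the copula density. Lemma 3.3 and (S5), applied to the conditioning variables, show that each $a_N(i,j)$ is $L^1$-continuous. There are finitely many of these quantities, so Theorem 7.2(a) gives the claim. ∎

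## 8 Examples

In these examples, $X$ is uniform on $[0,1]$ wherever a cause is specified.

**Example 8.1.** [Equal branches] Let $Z=MX \bmod 1$ for an integer $M\ge1$, possibly with some branches reflected. Let $Y=f(Z)+\varepsilon$, with $f$ monotone and $\varepsilon$ log-concave. Then $R(X,Y)=R(Z,Y)=R(Y,Z)$.

The conditional law of $X$ given $Y$ consists of $M$ copies of that of $Z$, each of mass $1/M$. So (S3) and (S4) give

$$R(X,Y)=M\cdot R(Y,X),$$

whatever the size of the noise. The symmetric parabola is the case $M=2$.

**Example 8.2.** [Cauchy noise] Let $P$ be the standard Cauchy law and $Q$ its shift by $t$. Put $r=|t|/\sqrt{t^2+4}$. By (S1), $\delta(P,Q)=\frac2\pi\arcsin r$.

Mapping the half-plane to the disc shows that, under $P$, the ratio $dQ/dP$ is distributed as $\ell(U_1)$. Here $\ell(u)=1+2\sum_{j\ge1}r^j\cos(j\pi u)$ is the Poisson kernel, which is decreasing on $[0,1]$. Hence

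$$\gamma(P,Q)=\tfrac12\mathbf E|\ell(U_1)-\ell(U_2)|=\int_0^1(1-2u)\ell(u)\,du=\frac8{\pi^2}\sum_{i\ge0}\frac{r^{2i+1}}{(2i+1)^2}.$$

Since $\binom{2i}{i}4^{-i}\ge\frac1{2i+1}$, the last sum is at most $\arcsin r$, and their ratio tends to 1 as $r\to0$. The constant in Theorem 5.1 for Cauchy shifts is therefore $4/\pi$.

**Example 8.3.** [$\zeta_1$ is valid for no noise density] Let $f$ take the values $0,-L,L$ on consecutive intervals of lengths $\frac23,\frac16,\frac16$. Suppose first that $|\varepsilon|<L/2$. The copula then consists of three uniform blocks. Their masses are $(\frac16,\frac23,\frac16)$ in the order of $Y$, and $(\frac23,\frac16,\frac16)$ in the order of $X$.

For $y$ in a block with total mass $m_-$ below it and $m_+$ above it,

$$\Phi_{A,\Pi}(y)=2\max\{m_-(1-y),\,m_+y\}.$$

Integration gives $\zeta_1(X,Y)=\frac7{12}$ and $\zeta_1(Y,X)=\frac{41}{60}$, so the asymmetry is $-\frac1{10}$. For an arbitrary noise density, condition the noise on $|\varepsilon|<L/2$ and apply Lemma 3.3. The asymmetry then tends to $-\frac1{10}$ as $L\to\infty$.

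**Example 8.4.** [Precision of Theorem 6.2] Fix $t\in(0,1)$. Let $Y$ be uniform on $[0,\frac12]$ if $X<\frac t2$, uniform on $[\frac12,1]$ if $X>1-\frac t2$, and uniform on $[0,1]$ otherwise. This pair is ordered, and

$$\zeta_1(X,Y)=\tfrac34t,\qquad\zeta_1(Y,X)=\tfrac34t(2-t).$$

Letting $t\to0$ shows that the factor 2 in the bound $\zeta_1(Y,X)\le2\zeta_1(X,Y)$ cannot be improved. Taking $t=\frac12$ shows that the best threshold in Theorem 6.2 lies between $\frac3{16}$ and $\frac14$. We do not know its exact value.
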